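\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend,ruled,noline,linesnumbered]{algorithm2e}
\SetAlgorithmName{Mechanism}{Mechanism}{List of Mechanisms}
\DontPrintSemicolon

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\vc}{\mathrm{vc}}
\newcommand{\Vote}{\mathrm{Vote}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{The Computational Cost of Strategyproof Learning with Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When training labels come from agents who care about the learned classifier, the incentive to lie can be removed by learning from one random agent. For $n$ agents with a shared input distribution, this random dictatorship is a $3-2/n$ approximation, and it is no harder to run than ordinary proper agnostic learning. We ask what it costs to do better when given correct advice about the optimal classifier (consistency), while keeping a finite ratio when the advice is wrong (robustness). We fix $n$ and allow mechanisms to be randomized, to output any classifier, and to have an additive error $\eps$ in both incentives and risk.

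In this model, advice helps for every class of finite VC dimension: for any fixed $\gamma\in(0,1]$ and $\eps>0$, linearly many samples give consistency $1+\gamma$ and robustness $1+1/\gamma$. Our main result is that any such improvement can be intractable even when learning is easy. If one-way functions exist, there is a class that is agnostically learnable in polynomial time, with label queries under the uniform distribution, but for which no polynomial-time mechanism with finite robustness is $3-2/n-\delta$ consistent once $\eps$ is below a constant depending on $n$ and $\delta$. With random examples, and assuming that noisy $k$-sparse parities require time $d^{\Omega(k)}$, the time needed for decision stumps on $d$ bits is $d^{(1/\eps)^{\Theta(1)}}$. Both results follow from an unconditional reduction, which turns a mechanism that beats random dictatorship into a weak learner for products of classifiers. The reduction also shows that, for every class, the distribution-free sample complexity of beating random dictatorship is given by the dual shatter function, up to polynomial changes in $\eps$ and factors polynomial in $1/\eps$ and the VC dimension.
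\end{abstract}

\section{Introduction}

Labels are often supplied by people who will have to live with the model trained on them. Branches of a firm report which products they expect to sell, and annotators report which answers they find acceptable. A source that disagrees with the others may gain by distorting its labels. Strategyproof learning~\cite{DFP10,MPR12} seeks learning algorithms, called mechanisms, that offer no such gain, and measures the accuracy that is lost as a result.

For classification over a shared input, there is a simple solution: choose an agent uniformly at random and fit a classifier to that agent's labels. This \emph{random dictatorship} is a $3-2/n$ approximation for $n$ agents~\cite{MAMR11,MPR12}. It needs one call to an ordinary learning algorithm, but it discards the data of all agents except one.

Balkanski and Zhu~\cite{BZ25} asked whether a mechanism can do better with a possibly incorrect guess of the optimal classifier. For two classifiers, they obtain a ratio of $1+\gamma$ when this advice is right (consistency) and $1+1/\gamma$ when it is wrong (robustness). For three classifiers, they prove strong impossibility results. Those results concern exactly strategyproof mechanisms that must return a member of the class. A learning algorithm is usually free to return something else, such as an ensemble, and the guarantees of~\cite{BZ25} for learning from samples already allow a small incentive to lie. We study whether advice becomes useful with these two freedoms and, above all, whether it can then be used efficiently. If a class is easy to learn, and a good strategyproof mechanism for it exists, must there be one that is easy to run?

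\paragraph{The model.} We use the learning-theoretic setting of~\cite{BZ25,DFP10} with one public input distribution $\D$. Each agent has a private labeling of the inputs and wants the output to agree with it. The mechanism receives advice $\tilde f$ from a class $\F$, asks each agent for some labels, and returns a classifier that need not belong to $\F$. It is \emph{passive} if the points are drawn from $\D$, and it uses \emph{label queries} if it chooses them. We call it an $(\alpha,\beta,\eps)$-mechanism if, in expectation and up to an additive $\eps$, it is strategyproof, $\alpha$ consistent, and $\beta$ robust. The number $n\ge2$ of agents is fixed. Section~\ref{sec:prelims} gives the definitions.

\paragraph{Our results.} We first show that the guarantees known for two classifiers extend to every class of finite VC dimension $\vc$. There is a passive $(1+\gamma,1+1/\gamma,\eps)$-mechanism that uses $\vc\cdot2^{O(1/\eps)}$ samples per agent (Section~\ref{sec:mech}). This mechanism fits Boolean combinations of classifiers from $\F$, which may be much harder than fitting $\F$ itself. Our main result is that this difficulty cannot be avoided (Section~\ref{sec:owf}).

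\begin{theorem*}
Suppose that one-way functions exist. There are classes $\F_d$ on $2d$ bits with the following properties under the uniform distribution, for all fixed $\gamma,\delta\in(0,1]$.
\begin{enumerate}
\item With label queries, $\F_d$ is properly agnostically learnable in time $\mathrm{poly}(d,1/\eps)$, and it has a $(3-2/n,\,3-2/n,\,\eps)$-mechanism with this running time.
\item For every fixed $\eps$, it has a passive $(1+\gamma,\,1+1/\gamma,\,\eps)$-mechanism with $O(d)$ samples per agent.
\item For a constant $\eps=\Theta(\delta^6/n^7)$, it has no polynomial-time $(3-2/n-\delta,\,\beta,\,\eps)$-mechanism with finite $\beta$, even with label queries.
\end{enumerate}
\end{theorem*}

Thus computation alone permits a ratio of $1$, and incentives alone permit a consistency arbitrarily close to $1$. Together they force the ratio of random dictatorship, and the advice is of no use. Taking $\gamma=1$ also gives a separation without advice, between $2$ and $3-2/n$, for $n\geq3$. Some assumption is needed, because the mechanism in the second item runs in polynomial time if $\mathrm{P}=\mathrm{NP}$.

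The class $\F_d$ is built for this purpose. Our second result is a gap for decision stumps, in the passive setting (Section~\ref{sec:stumps}). Its lower bound also applies to bounded linear regression.

\begin{theorem*}
Suppose that learning noisy $k$-sparse parities on $d$ bits takes time $d^{\Omega(k)}$. For decision stumps under the uniform distribution and small fixed $\eps$, every passive $(3-2/n-\delta,\beta,\eps)$-mechanism takes time $d^{\Omega(\eps^{-1/6})}$. Unconditionally, there is a passive $(1+\gamma,1+1/\gamma,\eps)$-mechanism with running time $d^{O(\eps^{-1}\log(1/\eps))}$, and another with $2^{O(1/\eps)}\log d$ samples.
\end{theorem*}

Our third result identifies, class by class, how much data is needed when time is unlimited (Section~\ref{sec:samples}). The \emph{dual shatter function} $\pi^*(k)$ is the largest number of cells into which $k$ members of $\F$ can divide the input space.

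\begin{theorem*}
For every class of finite VC dimension, in the worst case over distributions in which distinct data points may share features, $(3-2/n-\delta,\beta,\eps)$-mechanisms need $\Omega((\pi^*(k)-2)/k)$ labels per agent, for some $k=\Theta(\eps^{-1/6})$. Conversely, $O((\vc+\eps^{-2})\,\pi^*(k'))$ samples suffice for a $(1+\gamma,1+1/\gamma,\eps)$-mechanism, for some $k'=\Theta(\eps^{-2})$.
\end{theorem*}

In these statements, hidden constants may depend on $n$, $\gamma$, and $\delta$. Table~\ref{t:summary} collects the bounds. We do not determine the exact powers of $\eps$. All our lower bounds require $\eps$ to be polynomially small in $\delta/n$. They say nothing about populations that are very large compared with $1/\eps$, where approximate strategyproofness can be obtained from differential privacy~\cite{MT07}.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.5}
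\begin{tabular}{|l|l||c|c|c|}
\hline
Class & Resource & Ratio $3-2/n$ & Consistency $3-2/n-\delta$ & Tradeoff $(1+\gamma,1+1/\gamma)$\\
\hline\hline
$\F_d$, label queries & time & $\mathrm{poly}(d)$ & not $\mathrm{poly}(d)$\,$^\star$ & $2^{O(d)}$\\
\hline
Stumps, passive & time & $\mathrm{poly}(d,1/\eps)$ & $d^{\Omega(\eps^{-1/6})}$\,$^\dagger$ & $d^{O(\eps^{-1}\log(1/\eps))}$\\
\hline
Halfspaces in $\mathbb{R}^t$ & labels & $O(\eps^{-2})$ & $\Omega(\eps^{-(t-1)/6})$ & $O(\eps^{-2t-2})$\\
\hline
\end{tabular}
\caption{The cost of random dictatorship, of any improvement on it with finite robustness, and of the full tradeoff. In the first row $\eps$ is a small constant, and in the last row $t$ is fixed. The bound marked $\star$ assumes one-way functions, and the bound marked $\dagger$ assumes the hardness of noisy sparse parities.}
\label{t:summary}
\end{table}

All three lower bounds come from one reduction (Section~\ref{sec:reduction}). Its core is a locality property. When a group of agents switches its report from one classifier to another, the resulting change in the utility available to an outside agent depends, up to a small error, only on that agent's labels where the two classifiers disagree. This lets us cut and paste the agent's labels along any member of $\F$. A mechanism that beats random dictatorship makes some agent's influence depend on the others' reports, and locality carries this dependence from constant labelings over to products of $k$ classifiers, with an error linear in $k$. The mechanism must therefore learn these products, although it was only asked to compete with $\F$.

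\paragraph{Related work.} The closest work is that of Balkanski and Zhu~\cite{BZ25}, which builds on the regression model of Dekel, Fischer, and Procaccia~\cite{DFP10} and the classification results of Meir et al.~\cite{MAMR11,MPR12}. The classification lower bounds in this line are information-theoretic and restrict the output to the class. For agents with one data point each, Chen et al.~\cite{CPPS18} studied strategyproof linear regression, and Huang et al.~\cite{HPMTC26} recently found tight ratios. Mechanism design with advice was initiated in~\cite{ABGOT22,XL22}.

Conflicts between incentives and computation are known for mechanisms with payments, in public projects and combinatorial auctions~\cite{PSS08,DuV11,DoV12}. To our knowledge, no such conflict has been proved for strategyproof learning.

Our reduction is related to Hylland's random dictatorship theorem~\cite{H80,DPS07} and to characterizations of voting by committees~\cite{BSZ91,BMN05}, and it uses the classical method of option sets, or menus~\cite{BP90}. Chen and Wang~\cite{CW26} study support functions of menus under exact strategyproofness and move one agent's report in the direction of another's, as we do in Lemma~\ref{lem:envelope}. We need approximate statements whose errors do not depend on the dimension.

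Several other ingredients are borrowed. Our voting probabilities are those of the RCA mechanism of~\cite{BZ25}. Choosing the model size at random adapts the argument of B{\l}asiok et al.~\cite{BGHKN23} that few sizes are unlucky for multicalibration. Feldman~\cite{F09} encoded the key of a pseudorandom function in a parity to separate agnostic learning with and without queries, and our hard class uses this idea. Partitions controlled by the dual shatter function go back to Chazelle and Welzl~\cite{CW89}. We obtain ours by an entropy argument of the kind used in correlation rounding~\cite{RT12}.

\section{Preliminaries}\label{sec:prelims}

There are $n\ge2$ agents, a class $\F$ of classifiers $f:\X\to\{-1,1\}$, and a public distribution $\D$ on $\X$. To avoid measurability questions, we take $\D$ to have finite support and identify functions that agree on it. We write $\ip uv=\E_{x\sim\D}[u(x)v(x)]$ and $\|u\|=\max_x|u(x)|$, and we let $B=\{u:\|u\|\le1\}$. A real number also denotes the corresponding constant function.

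Agent $i$ has a private labeling $y_i:\X\to\{-1,1\}$. The personal and global risks of $h\in B$ are
\[
R_i(h)=\frac{1-\ip{y_i}h}2\qquad\text{and}\qquad R(h)=\frac1n\sum_{i=1}^nR_i(h).
\]
For a classifier, $R_i$ is the probability of error. In general it is half the absolute loss. Let $\OPT=\min_{f\in\F}R(f)$.

A mechanism $\M$ is a randomized algorithm, designed for $\F$ and $\D$, that receives advice $\tilde f\in\F$, asks each agent for the labels of at most $m$ points, and returns $\M(y,\tilde f)\in B$. A passive mechanism asks each agent about independent draws from $\D$. A mechanism with label queries chooses the points adaptively. When we measure time, the output must be written as a circuit, which has no further access to the agents.

\paragraph{Strategyproofness.} A mechanism is $\eps$-strategyproof if, for every advice $\tilde f$, profile $y$, agent $i$, and labeling $\bar y_i$,
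\[
\E\,R_i(\M(y,\tilde f))\le\E\,R_i(\M((\bar y_i,y_{-i}),\tilde f))+\eps .
\]
Here the agent commits to a lie before seeing the questions. This is a weak requirement, which strengthens our lower bounds.

\paragraph{Consistency and robustness.} An \emph{$(\alpha,\beta,\eps)$-mechanism} is an $\eps$-strategyproof mechanism such that $\E\,R(\M(y,\tilde f))\le\alpha\,\OPT+\eps$ whenever $R(\tilde f)=\OPT$, and $\E\,R(\M(y,\tilde f))\le\beta\,\OPT+\eps$ for all $y$ and $\tilde f$. Throughout, $\eps\in(0,1/2]$, and $\beta$ is finite but may depend on all other parameters.

\paragraph{Generalization.} We use two standard facts~\cite{SB14}. If a class induces at most $\Pi$ labelings on any $m$ points, then an empirical risk minimizer on $m$ samples has expected excess risk $O(\sqrt{\log(2\Pi)/m})$. If the class has VC dimension $\vc\geq 1$ and $m\ge\vc$, then we may take $\Pi=(em/\vc)^{\vc}$. Logarithms are in base $2$.

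\section{Improper strategyproof classification with advice}\label{sec:mech}

In this section, we give a mechanism for every class of finite VC dimension, without regard to running time.

\paragraph{Description of the mechanism.} Fix $\gamma\in(0,1]$. Given classifiers $g=(g_1,\dots,g_n)$ and $\tilde f$, let $P(x)$ be the fraction of the $g_i$ that agree with $\tilde f$ at $x$. For $\theta\in(0,1]$, define
\[
\Vote_\theta(g,\tilde f)(x)=
\begin{cases}
\tilde f(x)&\text{if }\ \dfrac{P(x)^2}{P(x)^2+\gamma^2(1-P(x))^2}\ge\theta,\\[2mm]
-\tilde f(x)&\text{otherwise.}
\end{cases}
\]
It is not enough to let $g_i$ be agent $i$'s best classifier in $\F$. The agent would rather be represented by a classifier that is good on the region where its vote is pivotal. We therefore use larger classes. Let $\G_0=\F$, and let $\G_{l+1}$ consist of all Boolean functions of $n+2$ members of $\G_l$, so that $\G_l\subseteq\G_{l+1}$. The mechanism, called Fit and Vote with Advice (FVA), works at a random level of this hierarchy.

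\medskip
\begin{algorithm}[H]
\SetKwInOut{Input}{Input}
\Input{parameters $\gamma$ and $\eps$, a sample of $m$ labeled points from each agent, advice $\tilde f\in\F$}
draw $l$ uniformly from $\{0,\dots,L-1\}$, where $L=\lceil4/(\gamma\eps)\rceil$\;
\For{$i\in[n]$}{$g_i\leftarrow$ an empirical risk minimizer over $\G_l$ for the sample of agent $i$}
\Return $\Vote_\theta(g,\tilde f)$ for a uniformly random $\theta\in(0,1]$
\caption{Fit and Vote with Advice (FVA)}
\end{algorithm}

\paragraph{The analysis of the mechanism.} We prove the following guarantee.

\begin{theorem}\label{thm:fva}
Fix $n\ge2$ and $\gamma\in(0,1]$. For every class of finite VC dimension $\vc\ge1$ and every $\D$, FVA is a passive $(1+\gamma,1+1/\gamma,\eps)$-mechanism for some $m=\vc\cdot2^{O(1/\eps)}$.
\end{theorem}

Flipping $g_i$ on a set $A$ changes the risk of agent $i$ by $\ip{y_i}{g_i\one_A}$. The next lemma shows that voting works well if no simple flip helps much. For later use, we state it for arbitrary $y_i\in B$, with risks given by the same formulas.

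\begin{lemma}\label{lem:vote}
Let $y_1,\dots,y_n\in B$, and let $g_1,\dots,g_n,\tilde f,f$ be any classifiers. For each $i$, let $\zeta_i\ge0$ satisfy $\ip{y_i}{g_i\one_A}\ge-\zeta_i$ for all sets $A$ whose indicator is a function of these $n+2$ classifiers. Let $h_\theta=\Vote_\theta(g,\tilde f)$ and $\bar\zeta=\frac1n\sum_i\zeta_i$.
\begin{enumerate}
\item For every $\theta$, replacing $g_i$ by $f$ lowers $R_i(h_\theta)$ by at most $\zeta_i$.
\item We have $\E_\theta R(h_\theta)\le(1+t)R(f)+\frac3{2\gamma}\bar\zeta$, where $t=\gamma$ if $f=\tilde f$ and $t=1/\gamma$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A$ be the set where the replacement changes the output. The vote is monotone, so $h_\theta=g_i$ on $A$. The risk of agent $i$ therefore changes by $\ip{y_i}{g_i\one_A}\ge-\zeta_i$.

For the second claim, let $N(x)$ be the fraction of the $g_i$ that disagree with $f$ at $x$, and let $q(x)=\Pr_\theta[h_\theta(x)\ne f(x)]$. Then
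\[
q=\frac{\gamma^2N^2}{(1-N)^2+\gamma^2N^2}\ \text{ where }f=\tilde f,\qquad
q=\frac{N^2}{N^2+\gamma^2(1-N)^2}\ \text{ where }f\ne\tilde f.
\]
The AM--GM inequality gives $q(1-N)\le tN/2$ everywhere. Now $R_i(h_\theta)-R_i(f)=\ip{y_i}{f\one_{h_\theta\ne f}}$. The points where $g_i=-f$ contribute at most $\zeta_i$ to this inner product, and at the other points we use $y_if\le1$. Averaging over $i$ and $\theta$ gives
\[
\E_\theta R(h_\theta)-R(f)\le\E_x[q(1-N)]+\bar\zeta\le\tfrac t2\,\E_x[N]+\bar\zeta .
\]
Counting only the loss of $f$ on $\{g_i\ne f\}$, we get $2R_i(f)\ge\D(g_i\ne f)-\zeta_i$. Hence $\E_x[N]\le2R(f)+\bar\zeta$. The claim follows since $1+t/2\le3/(2\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fva}]
Let $r_i(l)=\min_{g'\in\G_l}R_i(g')$ and $\zeta_i=R_i(g_i)-r_i(l+1)$. For any $f\in\G_l$ and any set $A$ as in Lemma~\ref{lem:vote}, flipping $g_i$ on $A$ gives a member of $\G_{l+1}$. So the lemma applies with these $\zeta_i$, for all $f\in\G_l$ at once.

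Suppose that agent $i$ is truthful. Since $r_i$ is nonincreasing with values in $[0,1]$, we have $\E_l[r_i(l)-r_i(l+1)]\le1/L\le\gamma\eps/4$. Let $a_l$ be the logarithm of the largest number of labelings that $\G_l$ induces on $m$ points. Then $a_{l+1}\le(n+2)a_l+2^{n+2}$, so
\[
a_l\le(n+2)^l\bigl(\vc\cdot\log(em/\vc)+2^{n+2}\bigr).
\]
Thus some $m=\vc\cdot2^{O(1/\eps)}$ gives $\E[R_i(g_i)-r_i(l)]\le\gamma\eps/4$, and then $\E\zeta_i\le\gamma\eps/2$.

A lie can only replace $g_i$ by another member of $\G_l$, so the first part of the lemma gives $\eps$-strategyproofness. The second part, with $f$ optimal in $\F$, gives consistency and robustness with additive error $3\eps/4$.
\end{proof}

\section{Beating random dictatorship requires learning combinations}\label{sec:reduction}

In this section, we show that the use of Boolean combinations in FVA is forced.

For $u\in B$, let $Y(u)$ be the random labeling whose values are independent and satisfy $\E[Y(u)(x)]=u(x)$. Given classifiers $f_1,\dots,f_k$, we consider two random targets. The \emph{signed product} is $\pm f_1\cdots f_k$ with a uniformly random sign. The \emph{random table} is $\psi(f_1,\dots,f_k)$ for a uniformly random $\psi:\{-1,1\}^k\to\{-1,1\}$.

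A mechanism $\M$ and an agent $i$ define an ordinary learning algorithm $\M_i$. Given access to a labeling, $\M_i$ runs $\M$ with the constant $1$ as advice. It answers for agent $i$ with the given labeling, for agents $1,\dots,i-1$ with the constant $1$, and for agents $i+1,\dots,n$ with the constant $-1$.

\begin{theorem}\label{thm:reduction}
There is an absolute constant $c\in(0,1/512]$ for which the following holds. Let $k\ge1$, $\delta\in(0,1]$, and $\eps\le c\,\delta^6/(n^7k^6)$. Let $\F$ contain the constants $\pm1$, and let $\M$ be a $(3-2/n-\delta,\beta,\eps)$-mechanism with $m\cdot\max_x\D(x)\le\eps$. Then there is an agent $i$ such that, for all $f_1,\dots,f_k\in\F$ and $\rho\in[1/2,1]$,
\[
\E\,\ip{U}{\M_i(Y(\rho U))}\ge\frac\delta{10n},
\]
where $U$ is either the signed product or the random table of $f_1,\dots,f_k$.
\end{theorem}

We first find an agent whose influence depends on the reports of the others (Section~\ref{sec:rules}). We then prove the locality property (Section~\ref{sec:local}) and combine the two (Section~\ref{sec:combine}). In this section, $O(\cdot)$ hides only absolute constants.

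\subsection{From mechanisms to rules}\label{sec:rules}

A \emph{rule} for $r$ players is a map $H:B^r\to B$. It is \emph{$\kappa$-truthful} if $\ip{u_i}{H(u)}\ge\ip{u_i}{H(u_i',u_{-i})}-\kappa$ for all $u$, $i$, and $u_i'$. It is \emph{$\kappa$-unanimous} if $\ip f{H(f,\dots,f)}\ge1-\kappa$ for all $f\in\F$. If $j$ players of a $\kappa$-truthful rule are merged into one player, who submits the same report for all of them, then that player can gain at most $j\kappa$ by lying. This follows by changing the $j$ reports one at a time.

Let $\M$ be as in Theorem~\ref{thm:reduction}. Using independent labelings, define
\[
H(u_1,\dots,u_n)=\E\,\M\bigl((Y(u_1),\dots,Y(u_n)),1\bigr).
\]

\begin{lemma}\label{lem:rule}
The rule $H$ is $4\eps$-truthful and $2\eps$-unanimous.
\end{lemma}

\begin{proof}
Let $h$ be the output of $\M$ on the labelings $Y_j=Y(u_j)$. Condition on the coins of $\M$ and on all the answers it receives. Every label $Y_i(x)$ that was not requested still has mean $u_i(x)$, and the requested points have mass at most $\eps$. Hence
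\begin{equation}\label{eq:round}
\bigl|\E\ip{Y_i}h-\ip{u_i}{H(u)}\bigr|\le2\eps .
\end{equation}
Apply $\eps$-strategyproofness to the lie $Y(u_i')$, drawn independently of $Y_i$. This gives $\E\ip{Y_i}h\ge\ip{u_i}{H(u_i',u_{-i})}-2\eps$, and truthfulness follows. If every agent has labeling $f\in\F$, then $\OPT=0$, so the expected risk is at most $\eps$. This is $2\eps$-unanimity.
\end{proof}

For $S\subseteq[n]$, let $p(S)=(1+\ip1{H(u)})/2$, where $u_j=1$ for $j\in S$ and $u_j=-1$ otherwise. Under random dictatorship, the increase in $p$ from adding an agent to $S$ does not depend on $S$. A better consistency rules this out.

\begin{lemma}\label{lem:gap}
There is an agent $i$ such that
\[
\bigl(p([i])-p([i-1])\bigr)-\bigl(p([n])-p([n]\setminus\{i\})\bigr)\ge\frac\delta{5n}.
\]
\end{lemma}

\begin{proof}
Let $\alpha=3-2/n-\delta$ and $s=\delta/16$, and fix any agent $i$. Give this agent the labeling $Y(-s)$, and give all others the constant $1$. At every point, at least half of the labels equal $1$, so the advice is always optimal. Its expected risk is $(1+s)/(2n)$.

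Let $\bar h$ be the expected output. By truthfulness of $H$ for type $-s$ and the lie $-1$, we have $(1+\ip1{\bar h})/2\le p([n]\setminus\{i\})+2\eps/s$. By~\eqref{eq:round}, agent $i$ has expected risk at least $(1-s)/2-\eps$. Consistency therefore gives
\[
(n-1)\Bigl(1-p([n]\setminus\{i\})-\frac{2\eps}s\Bigr)+\frac{1-s}2-\eps\le\alpha\,\frac{1+s}2+n\eps .
\]
Since $\eps\le\delta^2/(512n)$, this implies
\[
1-p([n]\setminus\{i\})\le\frac1n-\frac{\delta/2-2s-(n+1)\eps}{n-1}+\frac{2\eps}s
\le\frac1n-\frac{5\delta}{16n}+\frac\delta{16n}=\frac1n-\frac\delta{4n}
\]
for every $i$. On the other hand, unanimity gives $p([n])-p(\emptyset)\ge1-2\eps$, so some $i$ has $p([i])-p([i-1])\ge(1-2\eps)/n$. The lemma follows from $p([n])\le1$ and $2\eps\le\delta/20$.
\end{proof}

\subsection{Truthful rules are local}\label{sec:local}

Let $K$ be a $\kappa$-truthful rule for two players, with $\kappa\in(0,1]$. When the second player reports $v$, the value of the first player's menu to a type $u$ is
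\[
V(u;v)=\sup_{u'\in B}\ip u{K(u',v)} .
\]
This is defined for every real-valued $u$. It is positively homogeneous and $1$-Lipschitz in $u$ with respect to $\|\cdot\|$. A report $u\notin B$ is understood as $u/\|u\|$, so that
\begin{equation}\label{eq:menu}
\ip u{K(u,v)}\ge V(u;v)-\kappa\max\{1,\|u\|\}.
\end{equation}
The goal of this subsection is the following lemma.

\begin{lemma}[Locality]\label{lem:local}
Let $G$ be a $\kappa$-truthful and $\kappa$-unanimous rule for three players, let $f_0\in\F$, and let $V$ be the menu value of $K=G(\cdot,\cdot,f_0)$. If $f,g\in\F$, and $u,u'\in B$ agree at every point where $f\ne g$, then
\[
\bigl|\bigl(V(u;f)-V(u;g)\bigr)-\bigl(V(u';f)-V(u';g)\bigr)\bigr|=O(\kappa^{1/6}).
\]
\end{lemma}

We need three helper lemmas. The first two hold for any $\kappa$-truthful two-player rule, and hence also with the players exchanged. The first says that, as a type moves in direction $a$, it becomes relatively better off facing the report $a$.

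\begin{lemma}\label{lem:envelope}
Let $a,a'\in B$, $T\ge1$, and $\|u\|\le2T$. Let $\Delta=V(\cdot\,;a)-V(\cdot\,;a')$, $L=\lceil\kappa^{-1/2}\rceil$, and $u_l=u+(lT/L)a$. Then
\[
\Delta(u+Ta)-\Delta(u)\ \ge\ \frac TL\sum_{l=0}^{L-1}\ip a{K(u_l,a)-K(u_l,a')}-O(T\sqrt\kappa)\ \ge\ -O(T\sqrt\kappa).
\]
\end{lemma}

\begin{proof}
Fix $v\in B$, and let $h_l=K(u_l,v)$. Both $h_l$ and $h_{l+1}$ lie in the menu, and all the types $u_l$ have norm at most $3T$. So~\eqref{eq:menu} gives
\[
\frac TL\ip a{h_l}-3T\kappa\ \le\ V(u_{l+1};v)-V(u_l;v)\ \le\ \frac TL\ip a{h_{l+1}}+3T\kappa .
\]
Summing over $l$ shows that $V(u+Ta;v)-V(u;v)$ is within $3T\kappa L+2T/L=O(T\sqrt\kappa)$ of $\frac TL\sum_{l<L}\ip a{h_l}$. Taking $v=a$ and $v=a'$ gives the first inequality. For the second, each term of the sum is at least $-\kappa$ by truthfulness for the second player.
\end{proof}

For a classifier $f$, let $C(f,\tau)=\{a\in B: a(x)f(x)\ge\tau\text{ for all }x\}$. These types favor $f$ at every point, with varying intensity. We say that $K$ is \emph{$(\sigma,\tau)$-flat at $f$} if some outcome $h_f$ of $K$ satisfies $\ip a{h_f}\ge\ip ah-\sigma$ for all $a\in C(f,\tau)$ and all outcomes $h$ of $K$. In that case, one player's intensities have little effect on the other player's menu.

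\begin{lemma}\label{lem:tops}
If $K$ is $(\sigma,\tau)$-flat at $f$ and $0<\tau\le1/4$, then for all $a\in C(f,4\tau)$ and all $u$,
\[
|V(u;a)-V(u;f)|=O\bigl((\sigma+\sqrt\kappa)/\tau\bigr)\cdot\|u\| .
\]
\end{lemma}

\begin{proof}
By homogeneity, assume that $\|u\|\le1$. Let $a\in C(f,s)$ and $a'\in C(f,s')$, with $s,s'\in[4\tau,1]$, and let $\Delta=V(\cdot\,;a)-V(\cdot\,;a')$. We show that $\Delta(u)\le O((\sigma+\sqrt\kappa)/(ss'))$. Since $f\in C(f,1)$, applying this to the pairs $(a,f)$ and $(f,a)$ proves the lemma.

Let $T=2/s$ and $\bar u=(u+Ta)/(2T)$. Then $\bar u\in C(f,s/4)\subseteq C(f,\tau)$, and also $a'-(s'/2)\bar u\in C(f,\tau)$. Let $h'=K(a',a')$. Changing the two reports one at a time gives $\ip{a'}{h_f-h'}\le2\kappa$. By flatness,
\[
\frac{s'}2\ip{\bar u}{h_f-h'}=\ip{a'}{h_f-h'}-\ip{a'-\tfrac{s'}2\bar u}{h_f-h'}\le2\kappa+\sigma .
\]
We have $V(\bar u;a)\le\ip{\bar u}{h_f}+\sigma$ and $V(\bar u;a')\ge\ip{\bar u}{h'}$, so $\Delta(\bar u)\le(3\sigma+4\kappa)/s'$. Lemma~\ref{lem:envelope} now gives $\Delta(u)\le2T\Delta(\bar u)+O(T\sqrt\kappa)$, as required.
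\end{proof}

Unanimity implies flatness, but unanimity is lost when the report of a third player is fixed. The next lemma shows that flatness survives.

\begin{lemma}\label{lem:flat}
Let $G$ and $f_0$ be as in Lemma~\ref{lem:local}, and let $0<\tau\le1/8$. Then $G(\cdot,\cdot,f_0)$ is $(O(\sqrt\kappa/\tau),\tau)$-flat at every $f\in\F$.
\end{lemma}

\begin{proof}
Let $\xi=\sqrt\kappa/\tau$. Merging the first two players gives the $2\kappa$-truthful rule $K'(u,w)=G(u,u,w)$. Let $P(u;w)$ and $Q(w;u)$ be the menu values of its first and second players. For $f\in\F$, the outcome $K'(f,f)$ is within $\kappa$ of $f$ in $L^1(\D)$, and $f$ is a best element of $B$ for every type in $C(f,\tau/8)$. So $K'$ is $(\kappa,\tau/8)$-flat at every member of $\F$. By Lemma~\ref{lem:tops},
\begin{align}
|Q(w;a)-Q(w;f)|&=O(\xi)\|w\|&&\text{for all }a\in C(f,\tau/2)\text{ and all }w,\label{eq:Q}\\
|P(u;w)-P(u;f_0)|&=O(\xi)\|u\|&&\text{for all }w\in C(f_0,\tau/2)\text{ and all }u.\label{eq:P}
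\end{align}
Write $P(u)=P(u;f_0)$. We claim that, for all $a,a'\in C(f,\tau/2)$,
\begin{equation}\label{eq:add}
P(a)+P(a')\le P(a+a')+O(\xi).
\end{equation}
Apply Lemma~\ref{lem:envelope} to the second player of $K'$, with $T=1$ and the points $w_l=2f_0+(l/L)a$. Let $\bar h$ and $\bar h'$ be the averages of $K'(a,w_l)$ and $K'(a',w_l)$ over $l<L$. By~\eqref{eq:Q}, the difference $Q(\cdot\,;a)-Q(\cdot\,;a')$ is $O(\xi)$ in absolute value at both ends of the segment. So the lemma gives $\ip a{\bar h-\bar h'}\le O(\xi)$. After normalization, each $w_l$ lies in $C(f_0,1/3)$. By~\eqref{eq:P} and truthfulness,
\[
\ip a{\bar h}\ge P(a)-O(\xi),\qquad\ip{a'}{\bar h'}\ge P(a')-O(\xi),\qquad\ip{a+a'}{\bar h'}\le P(a+a')+O(\xi).
\]
These four inequalities give~\eqref{eq:add}.

Now let $h_f=G(f,f,f_0)$ and $a\in C(f,\tau)$. Both $a/2$ and $f-a/2$ lie in $C(f,\tau/2)$, so
\[
\ip{a/2}{h_f}=\ip f{h_f}-\ip{f-a/2}{h_f}\ge P(f)-2\kappa-P(f-a/2)\ge P(a/2)-O(\xi).
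\]
Thus $\ip a{h_f}\ge P(a)-O(\xi)$. Finally, every outcome satisfies $\ip a{G(u,v,f_0)}\le\ip a{G(a,a,f_0)}+2\kappa\le P(a)+2\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $\tau=\kappa^{1/6}/8$. Write $(u'-u)/4=f\cdot(b_+-b_-)$, where $b_+$ and $b_-$ take values in $[0,1/2]$ and vanish wherever $f\ne g$. Define
\[
a=f\cdot(4\tau+b_+)\in C(f,4\tau),\qquad a'=g\cdot(4\tau+b_-)\in C(g,4\tau),
\]
and let $\Delta=V(\cdot\,;a)-V(\cdot\,;a')$. Then $(u+4a)-(u'+4a')=16\tau(f-g)$, which has norm $O(\tau)$. Therefore
\[
\Delta(u)\le\Delta(u+4a)+O(\sqrt\kappa)\le\Delta(u'+4a')+O(\tau+\sqrt\kappa)\le\Delta(u')+O(\tau+\sqrt\kappa).
\]
The first step is Lemma~\ref{lem:envelope}, the second is the Lipschitz property, and the third is Lemma~\ref{lem:envelope} with $a$ and $a'$ exchanged. By Lemmas~\ref{lem:tops} and~\ref{lem:flat}, $\Delta$ is within $O(\sqrt\kappa/\tau^2)$ of $V(\cdot\,;f)-V(\cdot\,;g)$ on $B$. All these errors are $O(\kappa^{1/6})$. Exchanging $u$ and $u'$ gives the other direction.
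\end{proof}

\subsection{Proof of the reduction}\label{sec:combine}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Let $i$ be the agent from Lemma~\ref{lem:gap}. Let $G(u,v,w)$ be the value of $H$ when agent $i$ reports $u$, all later agents report $v$, and all earlier agents, if any, report $w$. By Lemma~\ref{lem:rule}, $G$ is $\kappa$-truthful and $\kappa$-unanimous for $\kappa=4n\eps\le1$. Let $V$ be the menu value of $G(\cdot,\cdot,1)$, let $\lambda=O(\kappa^{1/6})$ be the error in Lemma~\ref{lem:local}, and define
\[
J(u)=V(u;-1)-V(u;1).
\]
We have $V(1;-1)+V(-1;-1)\ge2(p([i])-p([i-1]))$. By truthfulness, $V(1;1)+V(-1;1)\le2(p([n])-p([n]\setminus\{i\}))+2\kappa$. So a uniformly random constant $U_0\in\{-1,1\}$ satisfies
\[
\E J(U_0)\ge\frac\delta{5n}-\kappa .
\]

Let $U_j$ be the target, of either kind, built from $f_1,\dots,f_j$. We can generate $U_j$ so that it equals $W$ on $\{f_j=1\}$ and $W'$ on $\{f_j=-1\}$, where $W$ and $W'$ each have the law of $U_{j-1}$. For the signed product we take $W'=-W$, and for the random table we take $W'$ independent of $W$. Split $J=J_++J_-$, where
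\[
J_+(u)=V(u;-1)-V(u;f_j),\qquad J_-(u)=V(u;f_j)-V(u;1).
\]
Lemma~\ref{lem:local} gives $J_+(U_j)\ge J_+(W)-\lambda$ and $J_-(U_j)\ge J_-(W')-\lambda$. Hence $\E J(U_j)\ge\E J(U_{j-1})-2\lambda$.

The target $U=U_k$ has mean zero at every point. Comparing with any fixed element of the menu shows that $\E V(U;1)\ge0$, and so $\E V(U;-1)\ge\E J(U)$. Truthfulness for the type $\rho U$ now gives
\[
\E\ip U{\M_i(Y(\rho U))}=\E\ip U{G(\rho U,-1,1)}\ge\E V(U;-1)-\frac\kappa\rho\ge\frac\delta{5n}-3\kappa-2k\lambda .
\]
Since $k\kappa^{1/6}\le(4c)^{1/6}\delta/n$, this is at least $\delta/(10n)$ when $c$ is small enough.
\end{proof}

\section{Computational lower bounds}

By Theorem~\ref{thm:reduction}, it suffices to find a class that is easy to learn while products of its members are hard to learn.

\subsection{A separation from one-way functions}\label{sec:owf}

We use two known results. First, if one-way functions exist, then there are pseudorandom functions $\varphi_s:\{0,1\}^d\to\{-1,1\}$, indexed by $s\in\{0,1\}^d$~\cite{GGM86,HILL99}. They can be evaluated in polynomial time, and for a uniform $s$, every polynomial-time oracle algorithm has negligible advantage in distinguishing $\varphi_s$ from a uniformly random function. Second, let $\chi_s(x)=(-1)^{s\cdot x}$. Given query access to $y:\{0,1\}^d\to\{-1,1\}$, the Goldreich--Levin algorithm~\cite{GL89,KM93} outputs, in time $\mathrm{poly}(d,1/\theta,\log(1/q))$, a list that with probability at least $1-q$ contains every $s$ with $|\E_x[y(x)\chi_s(x)]|\ge\theta$.

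Let $\D$ be uniform on the pairs $(x,z)\in\{0,1\}^d\times\{0,1\}^d$, and let
\[
\F_d=\{-1,1\}\ \cup\ \{\chi_s(x):s\in\{0,1\}^d\}\ \cup\ \{\chi_s(x)\varphi_s(z):s\in\{0,1\}^d\}.
\]
Each of the two classifiers indexed by $s$ reveals $s$ through its parity. In their product, the parity cancels.

\begin{theorem}\label{thm:owf}
Suppose that one-way functions exist, and fix $n\ge2$ and $\gamma,\delta\in(0,1]$. The following hold for $\F_d$.
\begin{enumerate}
\item With label queries and in time $\mathrm{poly}(d,1/\eps)$, one can find a member of $\F_d$ with expected risk at most $\OPT+\eps$, and one can run a $(3-2/n,3-2/n,\eps)$-mechanism.
\item There is a passive $(1+\gamma,1+1/\gamma,\eps)$-mechanism with $d\cdot2^{O(1/\eps)}$ samples per agent.
\item Let $\eps=c\,\delta^6/(64n^7)$. No polynomial-time algorithm, even with label queries, is a $(3-2/n-\delta,\beta,\eps)$-mechanism for infinitely many $d$.
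\end{enumerate}
\end{theorem}

\begin{proof}
(1) For each agent $j$, draw $O(\eps^{-1}\log(1/\eps))$ uniform strings $z$, and run the Goldreich--Levin algorithm on each $y_j(\cdot,z)$ with $\theta=\eps/2$ and $q=\eps/8$. The candidates are the two constants and the two classifiers indexed by each string found. Return the candidate with the least global risk on a fresh sample, which we take large enough that the expected loss from this selection is at most $\eps/4$.

Let $f^*$ be optimal, and let $\bar y=\frac1n\sum_jy_j$. If $f^*$ is constant or $\ip{\bar y}{f^*}\le\eps$, then one of the constants has risk at most $\OPT+\eps/2$. Otherwise, let $s$ be the index of $f^*$, and take $j$ with $\ip{y_j}{f^*}>\eps$. Then $\E_z|\E_x[y_j(x,z)\chi_s(x)]|>\eps$, so at least an $\eps/2$ fraction of the strings $z$ have $|\E_x[y_j(x,z)\chi_s(x)]|\ge\eps/2$. Hence $f^*$ is a candidate with probability at least $1-\eps/4$. In both cases, the expected risk is at most $\OPT+\eps$.

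For the mechanism, run this algorithm on the labels of one uniformly random agent $j$. Its output $h_j$ lies in $\F_d$ whatever the agent answers, and truthful answers bring it within $\eps$ of the agent's best member of $\F_d$. So the mechanism is $\eps$-strategyproof. The ratio follows from the usual argument for random dictatorship. We have $\E R_j(h_j)\le R_j(f^*)+\eps$, and for $i\ne j$ the triangle inequality gives $\E R_i(h_j)\le R_i(f^*)+2R_j(f^*)+\eps$. Averaging over $i$ and $j$ gives $(3-2/n)\OPT+\eps$.

(2) The VC dimension is at most $\log|\F_d|\le d+2$, so this follows from Theorem~\ref{thm:fva}.

(3) Suppose that $\M$ is such an algorithm. It requests $m=\mathrm{poly}(d)$ labels, so $m4^{-d}\le\eps$ for large $d$. Theorem~\ref{thm:reduction} applies with $k=2$, and some fixed agent $i$ satisfies its conclusion for infinitely many $d$.

Consider the following test for an oracle $\psi:\{0,1\}^d\to\{-1,1\}$. Draw a uniform sign $b$, and run $\M_i$ on the labeling $(x,z)\mapsto b\,\psi(z)$ to obtain $h$. Then draw a fresh point $(x,z)$ and accept with probability $(1+b\,\psi(z)h(x,z))/2$.

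If $\psi=\varphi_s$, the labeling is the signed product of $\chi_s$ and $\chi_s\varphi_s$. Taking $\rho=1$, we see that the test accepts with probability at least $1/2+\delta/(20n)$, for every $s$. If $\psi$ is uniformly random, then $\psi(z)$ is independent of $b$ and $h$ unless $z$ was queried, so the test accepts with probability at most $1/2+m2^{-d}$. This contradicts pseudorandomness.
\end{proof}

For fixed $n$, $\gamma$, and $\eps$, the members of the classes $\G_l$ used by FVA have descriptions of $O(d)$ bits and can be evaluated in polynomial time. So FVA runs on $\F_d$ in time $2^{O(d)}$. For any efficiently computable family $\varphi_s$, it runs in polynomial time if $\mathrm P=\mathrm{NP}$.

\subsection{Decision stumps}\label{sec:stumps}

Let $\D$ be uniform on $\{-1,1\}^d$, with $d\ge2$, and let $\F$ consist of the constants $\pm1$ and the functions $\pm x_j$. Empirical risk minimization over $\F$ takes linear time.

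In the \emph{noisy $k$-sparse parity} problem, an algorithm sees uniform points $x$ labeled by $\prod_{j\in S}x_j$, where $|S|=k$ and each label is flipped independently with probability $1/4$. It must find $S$ with probability at least $2/3$. The known algorithms take time $d^{\Omega(k)}$; see~\cite{V15}. The hardness assumption we use is that, for some $c_0>0$ and every fixed $k$, no algorithm solves the problem in time $O(d^{c_0k})$.

\begin{theorem}\label{thm:stumps}
Fix $n\ge2$ and $\gamma,\delta\in(0,1]$. The following hold for decision stumps.
\begin{enumerate}
\item Fix $k$ and $\eps\le c\,\delta^6/(n^7k^6)$. A passive $(3-2/n-\delta,\beta,\eps)$-mechanism with running time $t(d)\le\eps2^d$ yields an algorithm for noisy $k$-sparse parity with running time $(d\cdot t(d))^{O(1)}$, where the exponent is an absolute constant. Hence, under the hardness assumption, there is $c_1>0$ such that, for all small fixed $\eps$, no such mechanism runs in time $O(d^{c_1\eps^{-1/6}})$.
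\item There is a passive $(1+\gamma,1+1/\gamma,\eps)$-mechanism with running time $d^{O(\eps^{-1}\log(1/\eps))}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) For an agent $i$, consider the following test on a source of labeled examples. Multiply all labels by one uniform sign. Run $\M_i$ on these examples, reusing the first label of any repeated point, to obtain $h$. Then take a fresh example $(x,b)$ and accept with probability $(1+b\,h(x))/2$.

On noisy parity examples, $\M_i$ sees the labeling $Y(U/2)$, where $U$ is the signed product of the $x_j$ with $j\in S$. By Theorem~\ref{thm:reduction} with $\rho=1/2$, the test for some $i$ accepts with probability at least $1/2+\delta/(40n)$. If the labels are uniform and independent of the points, every test accepts with probability $1/2$.

Now replace coordinate $j$ of every example by a fresh random bit. We are in the first case if $j\notin S$, and in the second if $j\in S$. Repeating each of the $n$ tests $O((n/\delta)^2\log(nd))$ times for each $j$ therefore recovers $S$. The last claim follows by taking $k=\Theta(\eps^{-1/6})$.

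(2) Let $\rho=1-\gamma\eps/4$, and let $\nu\in\{-1,1\}^d$ have independent coordinates of mean $\rho$. Let $\bar y_i(x)=\E_\nu\,y_i(x\nu)$, where $x\nu$ is the coordinatewise product. This operation multiplies each Fourier coefficient of degree $j$ by $\rho^j$. So for some $r=O(\eps^{-1}\log(1/\eps))$, the part of $\bar y_i$ of degree above $r$ has $L^2$ norm at most $\gamma\eps/4$.

As in the low-degree algorithm~\cite{LMN93}, estimate the at most $(d+1)^r$ remaining coefficients from the sample, each with variance at most $1/m$. With $m=\lceil16(d+1)^r/(\gamma\eps)^2\rceil$, this gives a polynomial $p_i$ such that $\zeta_i=\E_x|p_i(x)-\bar y_i(x)|$ has expectation at most $\gamma\eps/2$. Let $g_i$ be the sign of $p_i$, let $h=\Vote_\theta(g,\tilde f)$, and return $x\mapsto h(x\nu)$ for random $\theta$ and $\nu$.

Averaged over $\nu$, the risk of the output under $y_i$ equals the risk of $h$ under $\bar y_i$. Since $p_ig_i\ge0$, we have $\ip{\bar y_i}{g_i\one_A}\ge-\zeta_i$ for every set $A$. So Lemma~\ref{lem:vote} applies to the types $\bar y_i$, and it gives $\eps$-strategyproofness. Replacing $y_i$ by $\bar y_i$ changes the risk of a stump by at most $\gamma\eps/8$. The additive error in consistency and robustness is therefore at most $3\eps/4+(1+1/\gamma)\gamma\eps/8\le\eps$.
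\end{proof}

\paragraph{Linear regression.} The proof of Theorem~\ref{thm:reduction} uses robustness only when all agents report the same classifier. It uses consistency only on profiles where the constant $1$ is optimal in all of $B$. The first part of Theorem~\ref{thm:stumps} therefore holds for any class of $[-1,1]$-valued functions that contains the stumps, under the absolute loss and with predictions in $[-1,1]$. In particular, it holds for the functions $w\cdot x+w_0$ with $\sum_{j=0}^d|w_j|\le1$, for which empirical risk minimization is a linear program.

\section{The sample complexity of an arbitrary class}\label{sec:samples}

We now drop the limit on time. Let
\[
\pi^*(k)=\max_{f_1,\dots,f_k\in\F}\bigl|\{(f_1(x),\dots,f_k(x)):x\in\X\}\bigr| .
\]
In agnostic learning, data points with the same features may have different labels. To allow this with deterministic labelings, we let $\D$ be a distribution on $\X\times\mathbb N$, where the classifiers in $\F$ ignore the second coordinate. Let $m_\F(\alpha,\beta,\eps)$ be the least $m$ such that, for every finitely supported $\D$, some $(\alpha,\beta,\eps)$-mechanism requests at most $m$ labels per agent.

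\begin{theorem}\label{thm:samples}
Fix $n\ge2$ and $\gamma,\delta\in(0,1]$, and let $\F$ have finite VC dimension $\vc\ge1$.
\begin{enumerate}
\item If $k\ge1$ and $\eps\le c\,\delta^6/(n^7k^6)$, then, even with label queries,
\[
m_\F(3-2/n-\delta,\beta,\eps)\ge\frac{\delta\,(\pi^*(k)-2)}{20nk}.
\]
\item For some $k'=\Theta(\eps^{-2})$, and with passive mechanisms,
\[
m_\F(1+\gamma,1+1/\gamma,\eps)=O\bigl((\vc+\eps^{-2})\,\pi^*(k')\bigr).
\]
The hidden constants depend only on $n$ and $\gamma$.
\end{enumerate}
\end{theorem}

For the upper bound, we need a partition on which all classifiers are nearly constant. Given a partition of the inputs, let $\bar f$ take the majority value of $f$ under $\D$ on each cell, with ties resolved as $1$.

\begin{lemma}\label{lem:partition}
For every $\D$ and $k\ge1$, there is a random partition with at most $\pi^*(k)$ cells such that $\E\,\D(f\ne\bar f)\le(\log\pi^*(k))/k$ for every $f\in\F$.
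\end{lemma}

\begin{proof}
By the minimax theorem for finite games, it suffices to find, for each distribution $\mu$ on $\F$, one partition that satisfies the bound on average over $f\sim\mu$. Draw $f_1,\dots,f_k$ independently from $\mu$. For fixed functions and $x\sim\D$, the vector $(f_1(x),\dots,f_k(x))$ has entropy at most $\log\pi^*(k)$. By the chain rule, there is a $j$ such that the conditional entropy of $f_j(x)$ given $f_1(x),\dots,f_{j-1}(x)$ has expectation at most $(\log\pi^*(k))/k$. A bit with bias $q$ has entropy at least $\min\{q,1-q\}$. So the partition generated by some choice of $f_1,\dots,f_{j-1}$ has the required property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:samples}]
(1) We may assume that $\pi^*(k)>2$ and that $m=m_\F(3-2/n-\delta,\beta,\eps)$ is finite. Take $f_1,\dots,f_k$ with $\pi^*(k)$ patterns, and one point for each pattern. At all but at most two of these points, some $f_j$ differs from $f_1$. So there are two of the functions and $N\ge(\pi^*(k)-2)/(2k)$ of the points such that one function equals $1$ and the other equals $-1$ on all $N$ points. Let $\D$ be uniform on $Q$ copies of each of these points, with $Q>m/\eps$.

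On the support of $\D$, the class contains both constants, so Theorem~\ref{thm:reduction} applies. The random table $U$ assigns independent uniform signs to the $N$ points, and $\M_i$ sees at most $m$ of these signs. Hence $\delta/(10n)\le\E\ip U{\M_i(U)}\le m/N$.

(2) By Theorem~\ref{thm:fva}, there is a constant $C\geq1$ such that FVA needs at most $\vc\cdot2^{C/\eps}$ samples. Let $k'=\lceil8C/(\gamma\eps^2)\rceil$. If $\log\pi^*(k')>\gamma\eps k'/8$, then $2^{C/\eps}\le\pi^*(k')$, and FVA meets the bound.

Otherwise, draw the partition of Lemma~\ref{lem:partition} for $k'$, so that $\E\,\D(f\ne\bar f)\le\gamma\eps/8$ for every $f\in\F$. Let $\G$ be the class of all classifiers that are constant on its cells, so that $\log|\G|\le\pi^*(k')$. Let $g_i$ be an empirical risk minimizer over $\G$ for agent $i$, and return the vote of the $g_i$ with the advice rounded to the partition.

The class $\G$ is closed under Boolean operations. So Lemma~\ref{lem:vote} applies to every $f\in\G$, with $\zeta_i$ equal to the excess risk of $g_i$ over $\G$. With $m=O(\pi^*(k')/\eps^2)$, a truthful agent has $\E\zeta_i\le\gamma\eps/2$, which gives $\eps$-strategyproofness. For the risk, apply the lemma to the rounding of an optimal classifier, which we take to be the advice when the advice is optimal. The additive error is at most $3\eps/4+(1+1/\gamma)\gamma\eps/8\le\eps$.
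\end{proof}

For halfspaces in $\mathbb R^t$ with $t$ fixed, we have $\pi^*(k)=\Theta(k^t)$, which gives the last row of Table~\ref{t:summary}. Random dictatorship learns halfspaces from $O(\eps^{-2})$ samples. Any fixed improvement on its ratio, with or without advice, makes the exponent of $1/\eps$ grow linearly with the dimension.

\end{document}
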